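\documentclass[a4paper,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Bin}{\mathcal{B}_{\mathrm{in}}}
\newcommand{\Bout}{\mathcal{B}_{\mathrm{out}}}
\DeclareMathOperator{\sinc}{sinc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title[Limits of Rapid Stabilization by SAC]{Limits of Rapid Stabilization of the Heat Equation by Sequential Action Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how fast sequential action control (SAC), applied continuously with constant parameters and zero reference control, can stabilize $y_t=\Delta y+\mu y$ on a smooth bounded domain from an open control region that is not dense. For the $L^2$ stage costs without terminal term, we find the exact supremum of the local decay rates over all gains, control weights and horizons. It is finite, and for $\mu=0$ it is a buckling eigenvalue. Along a sequence $\mu\to\infty$ it is at most $2e^{-c\sqrt{\mu}}$, which is sharp up to the constants. For cost weights that are continuous nonincreasing functions of the frequency $\xi$, we prove that SAC attains arbitrarily large rates if and only if the running weight $q$ satisfies the quasi-analyticity condition $\int_1^\infty \xi^{-2}\log(1/q(\xi))\,d\xi=\infty$.
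\end{abstract}

\maketitle

\section{Introduction}
Once a feedback law is known to stabilize a partial differential equation, one wants to know which decay rates can be reached by tuning it. We study this question for the reaction-diffusion equation
\begin{equation}\label{eq:heat}
 y_t=\Delta y+\mu y+\sqrt{\beta}\,\chi_\omega u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega,\qquad y(0)=y_0,
\end{equation}
on a smooth bounded domain $\Omega\subset\RR^d$, with an open control region $\omega$ and constants $\mu\ge0$, $\beta>0$. The equation itself sets no limit. It is null controllable from any nonempty $\omega$ \cite{LR}, and there are linear feedbacks with any prescribed decay rate \cite{Xiang,XXZ}. The latter property is called rapid stabilization.

The feedback examined here is sequential action control (SAC). Model predictive control, see \cite{AG,AK} for parabolic problems, solves an optimal control problem on each horizon. SAC uses just one prediction and one adjoint solve. It is due to Ansari and Murphey \cite{AM} for ordinary differential equations, and Brodskyi, Hante and Seidel \cite{BHS} carried it over to Hilbert spaces. They computed the linearized closed loop and proved that a large gain locally stabilizes \eqref{eq:heat} when $d=1$ and $\omega=\Omega$. They also suggested that SAC is suitable for rapid stabilization, reported successful experiments with subdomain control, and left the analysis of decay rates open \cite[Subsections 3.2 and 4.2, Section 5]{BHS}. The closest result on rates that we know concerns the pointwise feedback $u=-ky$, whose large gain limit is governed by the first Dirichlet eigenvalue of $\Omega\setminus\overline\omega$, see \cite{BLT}.

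We show how far the result of \cite{BHS} can be pushed in this direction. As in their analysis, SAC is applied continuously, with constant parameters and zero reference control. For $\omega=\Omega$ rapid stabilization does hold. For the stage costs of \cite[Subsection 3.2]{BHS}, it fails as soon as $\omega$ misses a ball, however small. We give an exact formula for the supremum $\sigma_*(\mu)$ of the decay rates over all gains, control weights and horizons (Theorem~\ref{thm:exact}). It implies
\[
 e^{-C\sqrt{\mu+1}}\le\sigma_*(\mu)\le C(1+\sqrt\mu).
\]
The main obstruction is that the exponentially small scale really occurs. In every dimension and for every such $\omega$, there are $\mu_n\to\infty$ with $\sigma_*(\mu_n)\le 2e^{-c\sqrt{\mu_n}}$ (Theorem~\ref{thm:slow}). Hence only a change of the stage costs can restore rapid stabilization in this scheme. Among weights that are continuous nonincreasing functions of the frequency, we show that exactly the quasi-analytic running weights do so, and we estimate the best rate from both sides for the others (Theorem~\ref{thm:two} and Corollary~\ref{cor:qa}).

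The large gain argument is the penalization used for pointwise feedback in \cite{BLT}, applied after a symmetrization. The Fourier analysis in Section~\ref{sec:qa} adapts the classical construction of Ingham \cite{Ingham} and the gap theorems of Levinson and Beurling \cite[Chapter VII]{Koosis}. Related uniqueness results on compact manifolds can be found in \cite{BP}. What is new here are the statements about the closed loop.

Section~\ref{sec:frame} expresses the decay rate as a constrained eigenvalue. Section~\ref{sec:standard} treats the standard stage costs and Section~\ref{sec:qa} general ones. Section~\ref{sec:sampling} shows that the obstruction persists when the actions are held over sampling intervals, and evaluates it for the benchmark of \cite{BHS}. Section~\ref{sec:conclusion} states what remains open.

\section{A variational framework for the decay rate}\label{sec:frame}

Let $H=L^2(\Omega)$, with inner product $\la\cdot,\cdot\ra$ and norm $\|\cdot\|$, be both the state space and the control space. We set $A=\Delta+\mu$ on $D(A)=H^2(\Omega)\cap H^1_0(\Omega)$, $B=\sqrt\beta\chi_\omega$ and $\Lambda=(-\Delta)^{1/2}$. Let $(\phi_k)$ be a real orthonormal basis of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $0<\lambda_1\le\lambda_2\le\dots$. We write
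\[
 w_k=\la w,\phi_k\ra,\qquad \xi_k=\sqrt{\lambda_k},\qquad s_k=\lambda_k-\mu .
\]
The orthogonal projection onto the span of $\{\phi_k:\xi_k\le\xi\}$ is $E_\xi$, and $\tau_w(\xi)=\|w-E_\xi w\|$ is the spectral tail of $w$. Unless stated otherwise, $c,C,c_1,C_1,\dots$ are positive constants that depend only on $\Omega$ and $\omega$.

\subsection{The SAC feedback}
For a horizon $T>0$ we consider the stage costs
\[
 J_1=\frac12\int_0^T\|Qy(t)\|^2\,dt+\frac12\la P_Ty(T),y(T)\ra .
\]
The following hypotheses hold throughout.

\begin{Assumption}\label{ass:main}
The set $\Omega$ is open, bounded, connected and smooth. The set $\omega\subset\Omega$ is open and nonempty, and $\Omega\setminus\overline\omega\ne\emptyset$. The weights are $Q=q(\Lambda)$ and $P_T=p(\Lambda)$, where $q,p\colon[0,\infty)\to[0,\infty)$ are continuous and nonincreasing, and $q+p>0$ everywhere.
\end{Assumption}

By the \emph{standard costs} we mean $q\equiv\bar q>0$ and $p\equiv0$, the choice made in \cite[Subsection 3.2]{BHS}. Along the uncontrolled prediction, $J_1=\frac12\la Fy_0,y_0\ra$ with $F=f(\Lambda)$ and
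\begin{equation}\label{eq:f}
 f(\xi)=q(\xi)^2\int_0^Te^{-2t(\xi^2-\mu)}\,dt+p(\xi)e^{-2T(\xi^2-\mu)} .
\end{equation}
This function is positive, continuous and nonincreasing.

SAC has two more parameters: a gain $\alpha_d<0$ and a bounded, self-adjoint, coercive control weight $R$ on $H$. With zero reference control, the action at the state $y$ minimizes $\frac12(\la Fy,Bu\ra-\alpha_d)^2+\frac12\la Ru,u\ra$, see \cite[Theorem 2.1 and Lemma 3.1]{BHS}. The minimizer and the closed loop are
\begin{equation}\label{eq:sac}
 u(y)=\frac{\alpha_dR^{-1}BFy}{1+\la R^{-1}BFy,BFy\ra},\qquad \dot y=Ay+Bu(y).
\end{equation}
The feedback is locally Lipschitz and linearly bounded, so mild solutions exist globally. We say that SAC \emph{attains the rate} $\gamma$ if there are $M,\varepsilon>0$ such that
\begin{equation}\label{eq:rate}
 \|y(t)\|\le Me^{-\gamma t}\|y_0\|\qquad\text{for all }t\ge0\text{ and }\|y_0\|\le\varepsilon .
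\end{equation}
Here $M$ and $\varepsilon$ may depend on all parameters. The linearization of \eqref{eq:sac} at the origin has the generator
\[
 \mathcal A=A-SF,\qquad S=|\alpha_d|BR^{-1}B .
\]

\begin{lemma}\label{lem:rate}
Let
\begin{equation}\label{eq:sigma}
 \sigma=\min\big\{\|\Lambda z\|^2-\mu+\la SF^{1/2}z,F^{1/2}z\ra : z\in H^1_0(\Omega),\ \|z\|=1\big\}.
\end{equation}
Then SAC attains every rate $\gamma$ with $0<\gamma<\sigma$, and no rate $\gamma>\sigma$.
\end{lemma}
\begin{proof}
The operator $\widetilde{\mathcal A}=A-F^{1/2}SF^{1/2}$ is self-adjoint with compact resolvent, and its largest eigenvalue is $-\sigma$. The operator $F^{1/2}$ is injective and commutes with $A$, so on $D(A)$
\[
 \widetilde{\mathcal A}F^{1/2}=F^{1/2}\mathcal A,\qquad \mathcal A^*F^{1/2}=F^{1/2}\widetilde{\mathcal A}.
\]
Since $\mathcal A$ has compact resolvent too, these identities show that $\mathcal A$ and $\widetilde{\mathcal A}$ have the same spectrum. The semigroup $e^{t\mathcal A}$ is analytic, so its growth bound is $-\sigma$.

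We have $Bu(y)=-SFy+O(\|y\|^3)$. The first claim is therefore the principle of linearized stability \cite[Theorem 5.1.1]{Henry}. For the second, let $y^\eta$ be the solution with initial state $\eta y_0$. By Gronwall's lemma, $\eta^{-1}y^\eta(t)\to e^{t\mathcal A}y_0$ as $\eta\to0$. Thus \eqref{eq:rate} implies $\|e^{t\mathcal A}\|\le Me^{-\gamma t}$, and $\gamma\le\sigma$.
\end{proof}

\begin{remark}
The experiments in \cite{BHS} take $\alpha_d$ proportional to $J_1$. Then $u(y)=O(\|y\|^3)$, and the same scaling argument excludes every rate above $\lambda_1-\mu$. So this choice does not escape the upper bounds below.
\end{remark}

\subsection{Large gains}
Let $\sigma_\infty=\sigma_\infty(T)$ be the supremum of $\sigma$ over all $\alpha_d$ and $R$, and put
\[
 \mathcal Z=\Big\{w\in H\setminus\{0\}: w=0\text{ on }\omega,\ \sum_k\lambda_k|w_k|^2/f(\xi_k)<\infty\Big\}.
\]

\begin{proposition}\label{prop:gain}
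For each fixed $R$, $\sigma$ tends monotonically to $\sigma_\infty$ as $\alpha_d\to-\infty$, and
\begin{equation}\label{eq:ceiling}
 \sigma_\infty=\inf_{w\in\mathcal Z}\frac{\sum_k s_k|w_k|^2/f(\xi_k)}{\sum_k|w_k|^2/f(\xi_k)} .
\end{equation}
Here $\inf\emptyset=\infty$, and the infimum is attained if $\mathcal Z\neq\emptyset$.
\end{proposition}
\begin{proof}
If $w\in\mathcal Z$, then $Sw=0$. Testing \eqref{eq:sigma} with a multiple of $F^{-1/2}w$ shows that $\sigma$ is at most the quotient in \eqref{eq:ceiling}, for all $\alpha_d$ and $R$.

Fix $R$. By \eqref{eq:sigma}, $\sigma$ is nondecreasing in $|\alpha_d|$. Let $\ell$ be its limit. If $\ell=\infty$, we are done. Otherwise the minimizers $z$ in \eqref{eq:sigma} satisfy
\[
 \|\Lambda z\|^2+|\alpha_d|\,\beta\,\|R\|^{-1}\|\chi_\omega F^{1/2}z\|^2\le\ell+\mu .
\]
Along a sequence $\alpha_d\to-\infty$ they converge weakly in $H^1_0(\Omega)$ and strongly in $H$. The limit $z$ satisfies $\|z\|=1$, $\|\Lambda z\|^2\le\ell+\mu$ and $\chi_\omega F^{1/2}z=0$. Hence $w=F^{1/2}z$ belongs to $\mathcal Z$, and its quotient is at most $\ell$.
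\end{proof}

These proofs also apply to $\omega=\Omega$. Then $\mathcal Z$ is empty, which confirms rapid stabilization for full domain control. We also note that complex-valued $w$ may be used in \eqref{eq:ceiling} and in \eqref{eq:exact} below, because numerator and denominator both split into the contributions of the real and imaginary parts.

\subsection{Functions vanishing on the control region}
Fix $\rho\in(0,1]$ and balls $\Bin$, $\Bout$ of radius $\rho$ whose concentric triples lie in $\omega$ and in $\Omega\setminus\overline\omega$, respectively. We use three standard tools.

The first is the spectral inequality \cite{LR,LZ}, see also \cite[Proposition 2.5]{Xiang}. There is $C_0\ge1$ such that
\begin{equation}\label{eq:LR}
 \|E_\xi v\|\le e^{C_0\xi}\|E_\xi v\|_{L^2(\Bin)}\qquad\text{for all }v\in H,\ \xi\ge1 .
\end{equation}
If $w=0$ on $\omega$, then $\|E_\xi w\|_{L^2(\Bin)}\le\tau_w(\xi)$, so $\|w\|\le(1+e^{C_0\xi})\tau_w(\xi)$. Hence
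\begin{equation}\label{eq:tail}
 \tau_w(\xi)\ge e^{-2C_0\xi}\|w\|\qquad\text{if } w=0\text{ on }\omega\text{ and }\xi\ge1 .
\end{equation}

The second is finite speed of propagation, used as in \cite{CGT}. If $v$ vanishes outside one of the two balls and $|t|\le\rho$, then $\cos(t\Lambda)v$ vanishes outside the double of that ball. Let $\sinc t=(\sin t)/t$ and $\psi(\xi)=\prod_j\sinc(t_j\xi)$, with $t_j\ge0$ and $\sum_jt_j\le\rho$. Then $\psi$ is the cosine transform of a probability measure on $[-\rho,\rho]$. Therefore
\begin{equation}\label{eq:prop}
 \psi(\Lambda)v=0\text{ on }\omega\qquad\text{if }v=0\text{ outside }\Bout .
\end{equation}
We have $|\sinc t|\le\min\{1,1/t\}$ for $t>0$. Also $\sinc t\ge e^{-t/5}$ on $[0,1]$, since $\log\sinc$ is concave there and $\sin1>e^{-1/5}$.

The third is a family of wave packets. Fix a real $\varphi\in C_c^\infty(\Bout)$ with $\|\varphi\|=1$, and let $v^\kappa=e^{i\kappa x_1}\varphi$. Differentiation gives
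\begin{equation}\label{eq:packet}
 \|\Lambda v^\kappa\|^2\ge\kappa^2,\qquad\|(\Lambda^2-\kappa^2)v^\kappa\|\le C\kappa\qquad\text{for }\kappa\ge1 .
\end{equation}

\section{The best decay rate for the standard stage costs}\label{sec:standard}

In this section the costs are the standard ones. Then $f(\xi_k)=\bar q^2/(2h_T(s_k))$, where
\[
 h_T(s)=\frac{s}{1-e^{-2Ts}},\qquad h_T(0)=\frac1{2T}.
\]
With $s_+=\max\{s,0\}$, we have
\begin{equation}\label{eq:h}
 s_+\le h_T(s)\le s_++\frac1{2T},\qquad s_+=(1-e^{-2Ts})_+\,h_T(s).
\end{equation}
In particular, $\mathcal Z=\{w\in D(A)\setminus\{0\}:w=0\text{ on }\omega\}$ for every $T$. This set contains $\varphi$.

\subsection{Optimizing the horizon}
We define $\sigma_*(\mu)=\sup_{T>0}\sigma_\infty(T)$ and, for $w\in\mathcal Z$ and $j=1,2$,
\[
 \mathcal R_j(w)=\frac{\sum_k(s_k)_+^{j+1}|w_k|^2}{\sum_k(s_k)_+^{j}|w_k|^2}.
\]
The denominators are positive by \eqref{eq:tail}.

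We will use Chebyshev's association inequality. Let $\pi_k\ge0$ with $\sum_k(1+|s_k|)\pi_k<\infty$, and let $\theta\ge0$ be bounded and nondecreasing with $\sum_k\theta(s_k)\pi_k>0$. Expanding $\sum_{j,k}(s_j-s_k)(\theta(s_j)-\theta(s_k))\pi_j\pi_k\ge0$ gives
\begin{equation}\label{eq:cheb}
 \frac{\sum_ks_k\pi_k}{\sum_k\pi_k}\le\frac{\sum_ks_k\theta(s_k)\pi_k}{\sum_k\theta(s_k)\pi_k}.
\end{equation}

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{ass:main}, for the standard costs and every $\mu\ge0$,
\begin{equation}\label{eq:exact}
 \sigma_*(\mu)=\lim_{T\to\infty}\sigma_\infty(T)=\inf_{w\in\mathcal Z}\frac{\sum_k(\lambda_k-\mu)_+^2|w_k|^2}{\sum_k(\lambda_k-\mu)_+|w_k|^2}.
\end{equation}
This number is the supremum of the rates attained by SAC over all $\alpha_d$, $R$, $\bar q$ and $T$, and
\begin{equation}\label{eq:bounds}
 e^{-2C_0\sqrt{\mu+1}}\le\sigma_*(\mu)\le C(1+\sqrt\mu).
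\end{equation}
\end{theorem}
\begin{proof}
Apply \eqref{eq:cheb} with $\pi_k=h_T(s_k)|w_k|^2$ and $\theta(s)=(1-e^{-2Ts})_+$. By \eqref{eq:ceiling} and \eqref{eq:h},
\[
 s_1\le\sigma_\infty(T)\le\inf_{\mathcal Z}\mathcal R_1<\infty\qquad\text{for all }T>0 .
\]
Choose $T_j\to\infty$ such that $\sigma_\infty(T_j)$ tends to $\ell=\liminf_{T\to\infty}\sigma_\infty(T)$. Let $w^j$ be minimizers in \eqref{eq:ceiling} with $\|w^j\|=1$. Then
\[
 \sum_k\big(s_k-\sigma_\infty(T_j)\big)h_{T_j}(s_k)|w^j_k|^2=0 .
\]
There is $k_0$, independent of $j$, such that the coefficient of $|w_k^j|^2$ is at least $\lambda_k^2/2$ for $k>k_0$. The other coefficients are bounded. Hence $(w^j)$ is bounded in $D(A)$, and a subsequence converges in $H$ to some $w\in\mathcal Z$. Fatou's lemma and \eqref{eq:h} give $\sum_k(s_k-\ell)(s_k)_+|w_k|^2\le0$, that is, $\mathcal R_1(w)\le\ell$. This proves \eqref{eq:exact}.

For $w\in\mathcal Z$ with $\|w\|=1$, the Cauchy--Schwarz inequality in the denominator gives
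\[
 \mathcal R_1(w)\ge\Big(\sum_k(s_k)_+^2|w_k|^2\Big)^{1/2}\ge\tau_w(\sqrt{\mu+1}).
\]
With \eqref{eq:tail} this is the lower bound in \eqref{eq:bounds}. In particular $\sigma_*(\mu)>0$, so by Lemma~\ref{lem:rate} it is the supremum of the attained rates.

Next, \eqref{eq:exact} implies
\begin{equation}\label{eq:local}
 \sigma_*(\mu)\le\frac{\|Aw\|^2}{\la-Aw,w\ra}\qquad\text{for }w\in\mathcal Z\text{ with }\la-Aw,w\ra>0 .
\end{equation}
Take $w=v^\kappa$ with $\kappa^2=\mu+\sqrt\mu+1$. By \eqref{eq:packet}, the numerator is at most $C(1+\sqrt\mu)^2$ and the denominator is at least $1+\sqrt\mu$. This is the upper bound in \eqref{eq:bounds}.
\end{proof}

For $\mu=0$ the theorem reads
\[
 \sigma_*(0)=\inf_{w\in\mathcal Z}\frac{\|\Delta w\|^2}{\|\nabla w\|^2}.
\]
For regular $\omega$, this is the first buckling eigenvalue of $\Omega\setminus\overline\omega$, with clamped conditions along the interface with $\omega$ and Navier conditions on $\partial\Omega$.

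Formula \eqref{eq:exact} also gives
\begin{equation}\label{eq:gap}
 \sigma_*(\mu)\ge\min\{\lambda_k-\mu:\lambda_k>\mu\}.
\end{equation}
Taking $d=1$ and $\mu=\lambda_n$, we see that the order $\sqrt\mu$ in \eqref{eq:bounds} cannot be lowered in general.

\subsection{Exponentially slow stabilization}
We now show that SAC may fail to improve on the open-loop rate $\lambda_n-\mu$ of a stable mode by more than an exponentially small amount. By \eqref{eq:exact}, we need functions in $\mathcal Z$ whose coefficients drop abruptly after the index $n$.

\begin{lemma}\label{lem:drop}
There are $c>0$ and a set $\mathcal N\subset\{n:\lambda_n\ge1\}$ of positive lower density in $\mathbb N$ with the following property. For $n\in\mathcal N$ and $\delta_n=e^{-c\sqrt{\lambda_n}}$, there is $w\in\mathcal Z$ such that
\begin{equation}\label{eq:drop}
 w_n\ne0,\qquad\sum_{k>n}\lambda_k^3w_k^2\le\delta_n^3w_n^2 .
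\end{equation}
If $d=1$, one can arrange that $\mathcal N$ contains all large $n$.
\end{lemma}
\begin{proof}
Let $m\ge3$ be a large integer, $a=m/\rho$ and $\psi(\xi)=\sinc(\xi/a)^m$. Let $Y\subset H^1_0(\Omega)$ be the span of the Dirichlet eigenfunctions of $\Bout$ with eigenvalue at most $a^2/2$, extended by zero. Let $N=N(m)$ be the number of $k$ with $\xi_k\le ea$. By Weyl's law for $\Bout$ and $\Omega$, we have $\dim Y\ge2c_1N$ for large $m$.

For $v\in Y$ put $w=\psi(\Lambda)v$, and define quadratic forms on $Y$ by
\[
 \Gamma_n(v)=\sum_{k>n}\lambda_k^3w_k^2,\qquad n=0,\dots,N .
\]
By \eqref{eq:prop}, $w=0$ on $\omega$. From $\|\Lambda v\|^2\le a^2\|v\|^2/2$ we get $\|E_av\|^2\ge\|v\|^2/2$. Moreover $\psi\ge e^{-m/5}$ on $[0,a]$ and $|\psi(\xi)|\le(a/\xi)^m$. Hence
\[
 \Gamma_0(v)\ge\tfrac12\lambda_1^3e^{-2m/5}\|v\|^2,\qquad\Gamma_N(v)\le(ea)^6e^{-2m}\|v\|^2 .
\]
So $w\in\mathcal Z$ if $v\neq0$, and $\Gamma_0\ge e^m\Gamma_N$ for large $m$. By \eqref{eq:tail},
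\begin{equation}\label{eq:pd}
 \Gamma_n(v)\ge\Gamma_N(v)\ge\lambda_1^3e^{-4eC_0a}\|w\|^2,
\end{equation}
so all these forms are positive definite.

We take determinants in a fixed basis of $Y$. The difference $\Gamma_{n-1}-\Gamma_n=\lambda_n^3w_n^2$ has rank at most one, so
\[
 g_n:=\log\frac{\det\Gamma_{n-1}}{\det\Gamma_n}=\log\Big(1+\max_{v\in Y\setminus\{0\}}\frac{\lambda_n^3w_n^2}{\Gamma_n(v)}\Big),\qquad 1\le n\le N.
\]
Since $\lambda_n^3w_n^2\le(ea)^6\|w\|^2$, estimate \eqref{eq:pd} gives $0\le g_n\le C_2m$. On the other hand,
\[
 \sum_{n=1}^Ng_n=\log\frac{\det\Gamma_0}{\det\Gamma_N}\ge m\dim Y\ge2c_1mN .
\]
Thus $g_n\ge c_1m$ for at least $c_1N/C_2$ indices $n\le N$. For such $n$ and large $m$, a maximizer $v$ satisfies $w_n\ne0$ and
\[
 \Gamma_n(v)\le\frac{(ea)^6}{e^{c_1m}-1}\,w_n^2\le e^{-c_1m/2}w_n^2 .
\]
As $\sqrt{\lambda_n}\le em/\rho$, this gives \eqref{eq:drop} with $c=c_1\rho/(6e)$. Weyl's law gives $N(m+1)/N(m)\to1$, so the indices obtained from all large $m$ have positive lower density. We discard the finitely many with $\lambda_n<1$.

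Now let $\Omega=(0,L)$. Choose $\eta\in C_c^\infty(\Omega\setminus\overline\omega)$ equal to $1$ on a nonempty open interval $J$. The set
\[
 K=\{e^{\pm i\pi x/L}:x\in[0,L]\setminus J\}
\]
is a proper compact subset of the unit circle, so its complement is connected. By Runge's theorem there is a polynomial $r$ with $|\zeta^{-1}-r(\zeta)|\le1/2$ on $K$. Since $K$ is symmetric, we may take real coefficients. Then $g(\zeta)=1-\zeta r(\zeta)$ has some degree $l\ge1$, with $g(0)=1$ and $|g|\le1/2$ on $K$. With $\zeta=e^{i\pi x/L}$, put
\[
 v(x)=-\operatorname{Im}\big(\zeta^{-n}g(\zeta)^{\lfloor n/l\rfloor}\big)=\sin\frac{n\pi x}{L}+\sum_{1\le k<n}b_k\sin\frac{k\pi x}{L},
\]
where the $b_k$ are real. Outside $J$, the derivatives of $v$ of order $0$ to $4$ are bounded by $Cn^42^{-n/l}$. Hence $w=\eta v$ vanishes on $\omega$ and satisfies $\|\Lambda^4(w-v)\|\le Cn^42^{-n/l}$. It follows that $w_n^2\to L/2$ and $\sum_{k>n}\lambda_k^3w_k^2\le Cn^84^{-n/l}$. This gives \eqref{eq:drop} for all large $n$, with a suitable $c$.
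\end{proof}

\begin{theorem}\label{thm:slow}
Under Assumption~\ref{ass:main} and for the standard costs, let $\mathcal N$ and $\delta_n$ be as in Lemma~\ref{lem:drop}. For every $n\in\mathcal N$,
\begin{equation}\label{eq:slow}
 \sigma_*(\mu)\le\lambda_n-\mu+\delta_n\qquad\text{whenever }0\le\mu\le\lambda_n-\delta_n .
\end{equation}
In particular, the following statements hold.
\begin{enumerate}
\item For $\mu_n=\lambda_n-\delta_n$ with $n\in\mathcal N$,
\[
 e^{-2C_0\sqrt{\mu_n+1}}\le\sigma_*(\mu_n)\le2e^{-c\sqrt{\mu_n}} .
\]
\item If $d=1$, then for all large $n$ and all $\mu\in[\lambda_{n-1},\lambda_n-\delta_n]$,
\[
 \lambda_n-\mu\le\sigma_*(\mu)\le\lambda_n-\mu+\delta_n .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Take $w$ from \eqref{eq:drop} and $j\in\{1,2\}$. For $k\le n$ we have $(s_k)_+^{j+1}\le s_n(s_k)_+^j$. For $k>n$ we have $(s_k)_+^{j+1}\le\lambda_k^3$, because $\mu\ge0$ and $\lambda_k\ge1$. The denominator of $\mathcal R_j(w)$ is at least $s_n^jw_n^2\ge\delta_n^jw_n^2$. Therefore
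\begin{equation}\label{eq:Rj}
 \mathcal R_j(w)\le s_n+\delta_n^{3-j}\le\lambda_n-\mu+\delta_n .
\end{equation}
The case $j=1$ and \eqref{eq:exact} prove \eqref{eq:slow}. The lower bounds in (1) and (2) are \eqref{eq:bounds} and \eqref{eq:gap}.
\end{proof}

On an interval, the best rate thus rises from $O(e^{-c\sqrt\mu})$ at $\mu=\lambda_n-\delta_n$ to the order $\sqrt\mu$ at $\mu=\lambda_n$. The reason is visible in \eqref{eq:h}. A long horizon gives an arbitrarily large weight to each mode that does not decay, but only a bounded weight to a mode that decays, however slowly.

\section{Rapid stabilization and quasi-analytic stage costs}\label{sec:qa}

We return to the general costs of Assumption~\ref{ass:main}. By \eqref{eq:ceiling}, the best rate depends on how fast the coefficients of a function vanishing on $\omega$ can decay.

\subsection{An integrated bound for the spectral tail}
The pointwise bound \eqref{eq:tail} is too weak here. We combine it with the argument behind Beurling's gap theorem \cite[Chapter VII]{Koosis}.

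\begin{lemma}\label{lem:log}
There is $C_1$ with the following property. If $a\ge1$, $w=0$ on $\omega$, $\|w\|=1$ and $\|E_aw\|^2\ge1/2$, then
\[
 \int_a^\infty\log\frac1{\tau_w(\xi)}\,\frac{d\xi}{\xi^2}\le C_1 .
\]
\end{lemma}
\begin{proof}
Let $v=e^{-\Lambda^2/a}w$ and $K=C_0+3$. Then $\|E_{Ka}v\|\ge e^{-2a}$ and $\tau_v(Ka)\le e^{-K^2a}$. By \eqref{eq:LR},
\[
 \|v\|_{L^2(\Bin)}\ge e^{-(C_0K+2)a}-e^{-K^2a}\ge e^{-K^2a}.
\]
Put $g=\chi_{\Bin}v/\|v\|_{L^2(\Bin)}$. Let $\nu$ be the real measure on $\RR$ obtained by placing, for each $k$, the mass $w_kg_k/2$ at both points $\pm\xi_k$. Then
\begin{equation}\label{eq:nu}
 |\nu|(\RR)\le1,\qquad|\nu|(\{|\xi|>x\})\le\tau_w(x),\qquad\int e^{-\xi^2/a}\,d\nu(\xi)=\la v,g\ra\ge e^{-K^2a}.
\end{equation}
By finite speed of propagation, $\int e^{-it\xi}d\nu(\xi)=\la w,\cos(t\Lambda)g\ra=0$ for $|t|\le\rho$. Differentiating in $t$, we see that for nonreal $\zeta$
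\[
 G(\zeta):=\int\frac{d\nu(\xi)}{\xi-\zeta}=\int\frac{e^{it(\zeta-\xi)}}{\xi-\zeta}\,d\nu(\xi),\qquad0\le t\le\rho .
\]

Let $\zeta=x+i$ with $x\ge2$, and let $m=\lfloor\rho x/(4e)\rfloor$. If $m\ge1$, average the last identity over $t=t_1+\dots+t_m$, with each $t_j$ uniform on $[0,\rho/m]$. The exponential is replaced by
\[
 \Big(\frac m\rho\int_0^{\rho/m}e^{it(\zeta-\xi)}\,dt\Big)^m .
\]
Its modulus is at most $1$, and at most $(4m/(\rho x))^m\le e^{-m}$ when $|\xi|\le x/2$. Hence
\[
 |G(x+i)|\le e^{-m}+\tau_w(x/2),
\]
which is also true for $m=0$. By \eqref{eq:tail}, $e^{-C_0x}\le\tau_w(x/2)\le1$. With $\theta=\rho/(4eC_0)\le1$ we obtain $|G(x+i)|\le4\tau_w(x/2)^\theta$. Consequently,
\begin{equation}\label{eq:J}
 \mathcal J:=\frac1{3\pi}\int_{2a}^\infty\log\frac1{|G(x+i)|}\,\frac{dx}{x^2}\ge\frac{\theta}{6\pi}\int_a^\infty\log\frac1{\tau_w(\xi)}\,\frac{d\xi}{\xi^2}-\frac{\log4}{6\pi}.
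\end{equation}

It remains to bound $\mathcal J$. The function $G$ is holomorphic in the upper half-plane, and $|G|\le1$ for $\operatorname{Im}\zeta\ge1$. For $b\in\RR$ put $\kappa=1+b^2/a^2$. If $x\ge2a$, then $a^2+(x-b)^2\le3x^2\kappa$. The Poisson inequality therefore gives
\[
 \log|G(b+i(1+a))|\le\frac1\pi\int_\RR\frac{a\log|G(x+i)|}{a^2+(x-b)^2}\,dx\le-\frac{a\mathcal J}{\kappa}.
\]
Write $e^{-\xi^2/a}$ as a Cauchy integral over the lines $\operatorname{Im}\zeta=\pm(1+a)$ and integrate against $\nu$. Using \eqref{eq:nu}, $|G(\bar\zeta)|=|G(\zeta)|$ and $(1+a)^2/a\le4a$, we get
\[
 e^{-K^2a}\le\frac1\pi\int_\RR\exp\Big(4a-\frac{b^2}a-\frac{a\mathcal J}{\kappa}\Big)\,db .
\]
In particular $\mathcal J<\infty$. Moreover,
\[
 \frac{b^2}{2a}+\frac{a\mathcal J}\kappa=\frac{a\kappa}2+\frac{a\mathcal J}\kappa-\frac a2\ge a\sqrt{2\mathcal J}-\frac a2,
 \qquad \frac1\pi\int_\RR e^{-b^2/(2a)}\,db\le e^{a/2}.
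\]
Thus $e^{-K^2a}\le e^{(5-\sqrt{2\mathcal J})a}$, so $\sqrt{2\mathcal J}\le K^2+5$. With \eqref{eq:J} this proves the lemma.
\end{proof}

\subsection{The best rate for general costs}
We write $f=e^{-2W}$, so that $W$ is continuous and nondecreasing, and we set
\[
 I(a)=\int_a^\infty\frac{W(\xi)-W(a)}{\xi^2}\,d\xi\in[0,\infty].
\]
The function $I$ is nonincreasing. The next result locates $\sqrt{\sigma_\infty+\mu}$ by the frequencies at which $I$ crosses two fixed levels.

\begin{theorem}\label{thm:two}
Under Assumption~\ref{ass:main}, there is $a_0\ge1$, depending only on $\Omega$ and $\omega$, such that the following statements hold for all $a\ge a_0$.
\begin{enumerate}
\item If $I(a)\le\rho/10$, then $\sigma_\infty+\mu\le18e^2a^2$.
\item If $I(a)>C_1$, then $\sigma_\infty+\mu\ge a^2/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:ceiling}, $\sigma_\infty+\mu$ is the infimum of $\|\Lambda z\|^2/\|z\|^2$ over $z=e^{W(\Lambda)-W(a)}w$ with $w\in\mathcal Z$.

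(1) Let $v=v^{2a}$. Outside $[a,3a]$ we have $|\xi^2-4a^2|\ge3a^2$. So by \eqref{eq:packet}, for large $a_0$,
\[
 \sum_{a\le\xi_k\le3a}|v_k|^2\ge\frac12 .
\]
Put $b=3ea$ and $m=\lfloor\rho a\rfloor\ge1$. For $j\ge1$ let $\eta_j=\inf\{\xi\ge b:W(\xi)-W(a)\ge j\}\in[b,\infty]$. The number of $j$ with $\eta_j\le\xi$ is $\lfloor W(\xi)-W(a)\rfloor$ for $\xi\ge b$, and zero for $\xi<b$. Integrating against $\xi^{-2}$ gives $\sum_j1/\eta_j\le I(a)$. Define
\[
 \psi(\xi)=\sinc\Big(\frac\xi{3a}\Big)^m\prod_{j\ge1}\sinc\Big(\frac{e\xi}{\eta_j}\Big),\qquad w=\psi(\Lambda)v .
\]
Since $m/(3a)+eI(a)\le\rho$, the function $w$ vanishes on $\omega$ by \eqref{eq:prop}.

For $0\le\xi\le3a$ all arguments of $\sinc$ lie in $[0,1]$, so
\[
 \psi(\xi)\ge\exp\Big(-\frac m5-\frac{3eaI(a)}5\Big)\ge e^{-2\rho a/5}.
\]
The frequencies in $[a,3a]$ therefore give $\|z\|\ge e^{-2\rho a/5}/\sqrt2$. For $\xi\ge b$, each factor with $\eta_j\le\xi$ has modulus at most $1/e$, so
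\[
 \xi\,e^{W(\xi)-W(a)}|\psi(\xi)|\le e\,\xi\,(3a/\xi)^m\le b\,e^{1-m}\le b\,e^{2-\rho a}.
\]
Hence $w\in\mathcal Z$, and $\|\Lambda(z-E_bz)\|\le be^{2-\rho a}\le b\|z\|$ if $a_0$ is large. Together with $\|\Lambda E_bz\|\le b\|z\|$, this yields $\|\Lambda z\|^2\le2b^2\|z\|^2=18e^2a^2\|z\|^2$.

(2) Suppose that $\sigma_\infty+\mu<a^2/2$. Then there is a real $w\in\mathcal Z$ with $\|w\|=1$ and $\|\Lambda z\|^2\le a^2\|z\|^2/2$. It follows that $\tau_z(a)\le\|E_az\|\le\|E_aw\|$. For $\xi\ge a$ we obtain
\[
 \tau_w(\xi)\le e^{-(W(\xi)-W(a))}\tau_z(a)\le e^{-(W(\xi)-W(a))}\|E_aw\| .
\]
The case $\xi=a$ shows that $\|E_aw\|^2\ge1/2$. The general case shows that $W(\xi)-W(a)\le\log(1/\tau_w(\xi))$. Lemma~\ref{lem:log} now gives $I(a)\le C_1$.
\end{proof}

\begin{corollary}\label{cor:qa}
Under Assumption~\ref{ass:main}, fix $\mu\ge0$, $T>0$ and $R$. Then SAC attains arbitrarily large rates, for suitable gains $\alpha_d$, if and only if
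\begin{equation}\label{eq:qa}
 \int_1^\infty\log\frac1{q(\xi)}\,\frac{d\xi}{\xi^2}=\infty ,
\end{equation}
where $\log(1/0)=\infty$. If \eqref{eq:qa} fails and $P_T=0$, the attained rates are bounded uniformly in $\alpha_d$, $R$ and $T$.
\end{corollary}
\begin{proof}
If $\int_1^\infty W\xi^{-2}d\xi=\infty$, then $I\equiv\infty$. Otherwise $I(a)\le\int_a^\infty(W-W(0))\xi^{-2}d\xi\to0$ as $a\to\infty$. By Theorem~\ref{thm:two}, $\sigma_\infty=\infty$ exactly in the first case. In view of Lemma~\ref{lem:rate} and Proposition~\ref{prop:gain}, it remains to compare $W$ with $V=\log(1/q)$.

Put $U(\xi)=\min\{V(\xi),\xi\}$. By \eqref{eq:f} there is $C'$, depending on $T$, $\mu$ and $p(0)$, with
\[
 U(\xi)-C'\le W(\xi)\le V(\xi)+\log\xi+C'\qquad\text{for }\xi\ge1 .
\]
So the integral of $W\xi^{-2}$ converges if that of $V\xi^{-2}$ does. Conversely, suppose that the integral of $W\xi^{-2}$ converges. Then so does that of $U\xi^{-2}$, and monotonicity gives $U(x)/x\le\int_x^\infty U\xi^{-2}d\xi\to0$. Hence $U=V$ for large $\xi$, and \eqref{eq:qa} fails.

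Now let $P_T=0$ and $I_q(a)=\int_a^\infty(V(\xi)-V(a))\xi^{-2}d\xi$. On $(0,\infty)$, $h_T(s)$ increases and $h_T(s)/s$ decreases. For $\xi\ge a>\sqrt{2\mu}$ this gives
\[
 1\le\frac{h_T(\xi^2-\mu)}{h_T(a^2-\mu)}\le\frac{\xi^2-\mu}{a^2-\mu}\le\frac{2\xi^2}{a^2}.
\]
Taking logarithms and integrating, we find
\begin{equation}\label{eq:Iq}
 I_q(a)\le I(a)\le I_q(a)+\frac2a\qquad\text{for all }T>0 .
\end{equation}
If \eqref{eq:qa} fails, then $I_q(a)\to0$, so Theorem~\ref{thm:two}(1) applies with the same $a$ for all $T$.
\end{proof}

Condition \eqref{eq:qa} involves neither the size of $\omega$, nor the horizon, nor the terminal weight. For instance, $Q=e^{-\Lambda^\vartheta}$ with $\vartheta>0$ gives rapid stabilization exactly when $\vartheta\ge1$. Theorem~\ref{thm:two} also measures the effect of two simpler modifications of the standard costs.

\begin{corollary}\label{cor:ex}
Under Assumption~\ref{ass:main}, the following statements hold for all $T>0$ and $\mu\ge0$.
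\begin{enumerate}
\item If $Q=\Lambda^{-r}$, $P_T=0$ and $r\ge C(1+\sqrt\mu)$, then $cr^2\le\sigma_\infty\le Cr^2$.
\item If $q\equiv1$ and $p\equiv\bar p\ge1$, then $\sigma_\infty\le C(1+\mu+\log^2\bar p)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) Take $q(\xi)=\max\{\xi,\xi_1\}^{-r}$. Then $I_q(a)=r/a$ for $a\ge\xi_1$. By \eqref{eq:Iq}, the first part of Theorem~\ref{thm:two} applies with $a=10(r+2)/\rho$, and the second with $a=r/(2C_1)$. The condition on $r$ ensures that both values exceed $\max\{a_0,\xi_1,2\sqrt\mu\}$. In particular, $a^2/2-\mu\ge a^2/4$.

(2) If $s=\xi^2-\mu\ge1$, then $f(\xi)$ is a convex combination of $1/(2s)$ and $\bar p$. Hence $1/(2\xi^2)\le f(\xi)\le\bar p$. For $a^2\ge\mu+1$ we obtain
\[
 I(a)\le\frac{\frac12\log(2\bar p)+\log a+1}{a}.
\]
This is at most $\rho/10$ for $a=C(1+\sqrt\mu+\log\bar p)$ with $C$ large, and Theorem~\ref{thm:two}(1) applies.
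\end{proof}

Thus, to reach a rate $\gamma$ much larger than $1+\mu$ by adding an $L^2$ terminal cost to the $L^2$ running cost, one needs a terminal weight of at least $e^{c\sqrt\gamma}$.

\section{Sampling and a benchmark example}\label{sec:sampling}

\subsection{Sampled actions}
An implementation computes $u(y(jt_s))$ from \eqref{eq:sac} at the sampling times and holds it on $[jt_s,(j+1)t_s)$. This corresponds to the action duration $t_s$ used in \cite[Subsection 4.2]{BHS}. The extra parameter does not remove the obstruction.

\begin{proposition}\label{prop:sampled}
Under Assumption~\ref{ass:main} and for the standard costs, suppose that the sampled closed loop satisfies \eqref{eq:rate} for some $\alpha_d$, $R$, $T$ and $t_s>0$. Then
\[
 \gamma\le\inf_{w\in\mathcal Z}\mathcal R_2(w)<\infty .
\]
In particular, $\gamma\le2e^{-c\sqrt{\mu_n}}$ if $\mu=\mu_n$ is as in Theorem~\ref{thm:slow}.
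\end{proposition}
\begin{proof}
Let $\Phi=\int_0^{t_s}e^{tA}dt$, with eigenvalues $1/h_{t_s/2}(s_k)$. The one-step map has the derivative $e^{t_sA}-\Phi SF$ at the origin. By the scaling argument of Lemma~\ref{lem:rate}, its spectral radius is at most $e^{-\gamma t_s}$. By \eqref{eq:h}, the diagonal operator $(F\Phi^{-1})^{1/2}$ is bounded and boundedly invertible. It conjugates the derivative to the self-adjoint operator
\[
 \mathcal M=e^{t_sA}-(F\Phi)^{1/2}S(F\Phi)^{1/2}.
\]
Let $w\in\mathcal Z$ satisfy $\mathcal R_2(w)<\infty$; the function $\varphi$ is an example. Scale $w$ so that $z=(F\Phi)^{-1/2}w$ has norm $1$. Since $Sw=0$, Jensen's inequality gives
\[
 e^{-\gamma t_s}\ge\la\mathcal Mz,z\ra=\sum_ke^{-t_ss_k}z_k^2\ge\exp\Big(-t_s\sum_ks_kz_k^2\Big).
\]
So $\gamma\le\sum_ks_kz_k^2$. Apply \eqref{eq:cheb} with $\pi_k=z_k^2$ and $\theta(s)=(1-e^{-2Ts})_+(1-e^{-t_ss})_+$. By \eqref{eq:h}, this gives $\gamma\le\mathcal R_2(w)$. The last claim follows from \eqref{eq:Rj} with $j=2$.
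\end{proof}

\subsection{The subdomain benchmark}
The subdomain experiment in \cite{BHS} has $\Omega=(0,1)$, $\omega=(0.5,0.9)$ and the nominal value $\mu=1.2\pi^2$. Let
\[
 w(x)=2\sin2\pi x+\sin4\pi x\quad\text{on }(0,\tfrac12),\qquad w=0\quad\text{on }[\tfrac12,1).
\]
Both $w$ and $w'$ vanish at $1/2$, so $w\in\mathcal Z$. The two sines are orthogonal on $(0,1/2)$ and have equal norms. Hence \eqref{eq:local} gives
\[
 \sigma_*(1.2\pi^2)\le\frac{4\cdot2.8^2+14.8^2}{4\cdot2.8+14.8}\,\pi^2<96 .
\]
By \eqref{eq:gap}, $\sigma_*(1.2\pi^2)\ge2.8\pi^2>27$. So continuously applied SAC with the standard costs can be tuned to attain the rate $27$ for this example, and no tuning attains the rate $96$.

\section{Concluding remarks}\label{sec:conclusion}
With subdomain control, the speed of SAC is limited by states $y$ whose cost gradient $Fy$ vanishes on $\omega$. For the standard costs, such states cap the decay rate for all gains and horizons, and for some reaction coefficients the cap is exponentially small. For the monotone weights considered here, the cap disappears exactly when the running weight is quasi-analytic.

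Our proofs use that $F$ commutes with $A$ and that the parameters are constant in time. They do not cover partial observation, nonzero reference controls, time-dependent gains, or optimized application times and durations. Whether one of these devices can overcome the bound \eqref{eq:exact} remains open. For $d\ge2$, we also do not know for which geometries the set $\mathcal N$ in Theorem~\ref{thm:slow} can be taken to contain all large integers.

\end{document}
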